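\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Fan}{\mathfrak{F}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Solv}{\mathcal{S}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\slice}{sl}
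\DeclareMathOperator{\Liplsc}{Liplsc}
\DeclareMathOperator{\Lipusc}{Lipusc}
\DeclareMathOperator{\clm}{clm}

\begin{document}

\title[Condition number thresholds for set-valued inclusions]
{Condition number thresholds for the stability of set-valued inclusions with fans}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper determines how much stability of an inclusion $H(x)\subseteq C$,
with $H$ a bounded fan and $C$ a solid convex cone, follows from the norm and
the covering bound of $H$. An estimate in the literature, which uses the
covering bound alone, is shown to fail. For fans of norm at most $1$ and
covering bound at least $a$, the best lower bound for the rate of metric
$C$-increase and for the slope of the excess function is expressed, in every
Banach range space, by convex combinations of slices of the unit ball. In
Hilbert spaces of dimension at least two it is the positive part of
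$\sin(\theta-\arccos a)$, where $w=\sin\theta$ is the width of $C$. If the
values of $H$ have dimension at most $d$, the rate is at least
$w-3(wd(1-a))^{1/3}$ in every Banach space. Examples show that, for $d\ge2$ and
$w\le1/2$, only the constant $3$ can be improved. With no bound on the
dimension, a condition number close enough to $1$ forces metric increase, for
every equivalent norm and every solid cone, exactly when the range space is
strongly regular.
\end{abstract}

\maketitle

\section{Introduction}

Let $\X$ and $\Y$ be real Banach spaces and let $C\subset\Y$ be a
{\it solid cone}, meaning a closed convex cone with $\inte C\ne\varnothing$ and
$C\ne\Y$. A nonempty bounded convex set $\G$ of linear operators from $\X$ to
$\Y$ generates the set-valued mapping $H_\G(x)=\{\Lambda x:\Lambda\in\G\}$,
which is the model case of a fan in the sense of Ioffe \cite{Ioff81}. For a fan
$H$, consider the problem
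$$
  \hbox{find $x\in\X$ such that } H(x)\subseteq C. \leqno(\mathcal{I})
$$
When $H=H_\G$, this is the robust counterpart of an uncertain conic inequality
\cite{BenNem98}. Problem $(\mathcal I)$ also serves as a first-order model for
nonlinear set-valued inclusions \cite{Uder18}.

The behaviour of set-valued inclusions under perturbation was studied by Uderzo
in \cite{Uder20}. There, three Lipschitz semicontinuity moduli of the solution
mapping are bounded through slopes of an excess function, and the slopes are
bounded through the exact bound of metric $C$-increase, denoted by $\inc$. The
last step, from $\inc$ to the data, is taken in \cite[Example 5.8]{Uder20}. Let
the spaces be Euclidean, let $C$ be pointed and $\G$ compact, and assume that
$\bar\eta=\inf_{\Lambda\in\G}\cov\Lambda>0$, where
$\cov\Lambda=\inf_{\|y^*\|=1}\|\Lambda^*y^*\|$. Under the condition
\begin{equation}\label{eq:int}
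  \inte\{x\in\X: H(x)\subseteq C\}\ne\varnothing
\end{equation}
for $H=H_\G$, that example asserts that
\begin{equation}\label{eq:claim}
  \inc H-1\ge\bar\eta \qquad\hbox{and}\qquad \tau(H)\ge\bar\eta,
\end{equation}
where $\tau(H)$ is the infimum of the slope of the excess function outside the
solution set. The first inequality is stated again in
\cite[Example 2.4]{Uder24}.

The qualitative content of \eqref{eq:claim} is correct, but neither inequality
holds in general, not even up to a constant factor. A valid estimate has to take
into account the shape of $C$ and the {\it condition number} $\|H\|/\cov H$,
which in the above setting is $\max_{\Lambda\in\G}\|\Lambda\|/\bar\eta$. The
purpose of this paper is to find the best estimates of this kind, together with
the fans that prevent any improvement. Normalize $H$ by $\|H\|\le1$ and
$\cov H\ge a$, and let $w$ be the width of $C$, that is, the supremum of the
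radii of balls contained in $C$ and centered at unit vectors. Let $\sigma(H)$ be
the {\it rate of increase}, equal to $\inc H-1$ if $H$ is metrically
$C$-increasing and to $0$ otherwise. One always has $\tau(H)\ge\sigma(H)$. The
results are the following.

\begin{itemize}
\item For every $\Y$ and $C$, the infima of $\sigma(H)$ and of $\tau(H)$ over
all such fans coincide. Their value is the depth to which a convex combination
of slices of the unit ball, of level below $a$, can be placed in $C$. Condition
\eqref{eq:int} does not raise it. This value is positive for $a$ near $1$, for
all equivalent norms and all solid cones, if and only if $\Y$ is strongly
regular.

\item If $\Y$ is a Hilbert space of dimension at least two, the value is
$$
  \Big[\,aw-\sqrt{(1-a^2)(1-w^2)}\,\Big]_+
$$
for every solid cone. So the critical condition number is $(1-w^2)^{-1/2}$. For
condition numbers strictly between $1$ and this threshold, the worst values of
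all three moduli under translations are also found exactly.

\item If the values of $H$ have dimension at most $d$, as happens when the
uncertainty depends affinely on $d$ parameters, then
$$
  \sigma(H)\ge w-3\big(wd(1-a)\big)^{1/3}
$$
whatever the spaces are. For $d\ge2$ and $w\le1/2$, suitable finite-dimensional
norms show that the subtracted term is optimal up to an absolute factor. For
$d\ge 2$ and every $w$, the critical condition number over all Banach spaces is
$1+\Theta(w^2/d)$. For $w=1$ it is exactly $1+1/d$.
\end{itemize}

Apart from \eqref{eq:claim}, the closest earlier results seem to be the
following. Metric increase of a compact-valued fan between Euclidean spaces is
characterized by a Slater condition in \cite[Proposition 2.16]{Uder18}. In
\cite[Example 3.2 and Proposition 3.6]{Uder19} it is derived from covering for a
single operator, and shown to persist under small Lipschitz perturbations. In
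robust optimization, feasibility of all instances is known not to imply robust
feasibility \cite{BenNem98}, and the radius of robust feasibility measures the
largest admissible ball of uncertainty around nominal data (see \cite{GoJeLi20}
for the conic case). Here no nominal operator is given, and no shape is
prescribed for the uncertainty. Convex combinations of slices and strong
regularity come from the geometry of Banach spaces \cite{GGMS87}.

The paper is organized as follows. Section \ref{Sect:2} relates $\sigma(H)$ to
the slopes and moduli of \cite{Uder20} and gives a counterexample to
\eqref{eq:claim}. Section \ref{Sect:3} constructs the extremal fan and
characterizes strong regularity. Section \ref{Sect:4} treats Hilbert spaces.
Section \ref{Sect:5} proves the cube-root estimate and its optimality. Section
\ref{Sect:6} contains some closing comments.

As for notation, $\B$ is the closed unit ball of the space at hand, $\nullv$ is
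its null vector, and $[r]_+=\max\{r,0\}$. For sets $A$ and $A'$ one writes
${\rm B}(A,r)=\{y:\dist(y,A)\le r\}$ and $\exc(A,A')=\sup_{y\in A}\dist(y,A')$.
Sums of sets are Minkowski sums, and the dimension of a convex set is that of
its affine hull. The strong slope of a real function $\psi$ at $x$ is
$$
  |\nabla\psi|(x)=\limsup_{z\to x}\frac{[\psi(x)-\psi(z)]_+}{\|z-x\|}.
$$

\section{Fans, metric increase and covering}\label{Sect:2}

\begin{definition}[Bounded fan]
A mapping $H:\X\rightrightarrows\Y$ with nonempty convex values is a {\it fan}
if $\nullv\in H(\nullv)$, $H(tx)=tH(x)$ for $t>0$, and
$H(x_1+x_2)\subseteq H(x_1)+H(x_2)$. Its {\it norm} and its {\it covering bound}
are
$$
  \|H\|=\sup_{u\in\B}\ \sup_{y\in H(u)}\|y\|,\qquad
  \cov H=\inf_{\|y^*\|=1}\ \sup_{u\in\B}\ \inf_{y\in H(u)}\pair{y^*}{y}.
$$
All fans below are assumed to have finite norm. For $a\in(0,1]$, the class of
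fans from an arbitrary Banach space to $\Y$ with $\|H\|\le1$ and $\cov H\ge a$
is denoted by $\Fan_a$.
\end{definition}

Such a fan satisfies $H(\nullv)=\{\nullv\}$ and
$H(x)\subseteq H(z)+\|H\|\|x-z\|\B$. Closedness of the values is not required,
since none of the quantities studied changes when the values are replaced by
their closures.

The covering bound is a form of the Banach constant of \cite{Ioff81}. If
$H=H_\G$, then by separation the supremum in its definition is the distance from
the origin to the weak$^*$ closure of the convex set
$\{\Lambda^*y^*:\Lambda\in\G\}$. Hence
$\cov H_\G\le\inf_{\Lambda\in\G}\cov\Lambda$, with equality if $\G$ is compact
or $\X$ is reflexive. In particular, $\cov H=\bar\eta$ in the setting of
\eqref{eq:claim}.

\begin{definition}[Metric $C$-increase \cite{Uder19}]
A mapping $H:\X\rightrightarrows\Y$ is {\it metrically $C$-increasing} if, for
some $\alpha>1$ and all $x\in\X$ and $r>0$, there is $z\in x+r\B$ with
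${\rm B}(H(z),\alpha r)\subseteq{\rm B}(H(x)+C,r)$. The supremum of these
$\alpha$ is $\inc H$.
\end{definition}

Let $N$ be the set of unit functionals that are nonnegative on $C$. Define the
{\it depth} of a nonempty bounded set $W\subset\Y$ by
$$
  \dep W=\inf\{\pair{n}{y}: n\in N,\ y\in W\},
$$
and write $\dep y$ for $\dep\{y\}$. The facts below follow from the definition
and from the duality formula $\dist(y,C)=[-\dep y]_+$.

\begin{itemize}
\item {\bf Fact 1.} Depth does not increase when the set is enlarged. For
$t,r\ge0$,
$$
  \dep(W+W')\ge\dep W+\dep W',\qquad \dep(tW+r\B)=t\dep W-r.
$$
\item {\bf Fact 2.} One has $\exc(W,C)=[-\dep W]_+$. For $r\ge0$, the inclusion
$W+r\B\subseteq C$ holds if and only if $\dep W\ge r$.
\end{itemize}

The {\it width} of $C$ (see \cite{FreVer99}) is thus
$w=\sup_{e\in\B}\dep e\in(0,1]$. For a fan $H$, let $\varphi_H(x)=\exc(H(x),C)$
be its excess function and set
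$$
  \sigma(H)=\sup_{u\in\B}\dep H(u),\qquad
  \tau(H)=\inf\{|\nabla\varphi_H|(x):\varphi_H(x)>0\}.
$$
The function $x\mapsto\dep H(x)$ is superlinear and Lipschitz continuous, and
$0\le\sigma(H)\le w\|H\|$. By homogeneity, $\tau(H)$ is also the strict outer
slope of $\varphi_H$ at $\nullv$ used in \cite{Uder20}.

For a mapping $F:P\times\X\rightrightarrows\Y$ with a metric parameter space
$P$, put $\varphi_F(p,x)=\exc(F(p,x),C)$ and
$\Solv(p)=\{x:F(p,x)\subseteq C\}$. Given $\bar x\in\Solv(\bar p)$, the moduli
of Lipschitz lower and upper semicontinuity are
\begin{align*}
 \Liplsc\Solv(\bar p,\bar x)&=\limsup_{p\to\bar p}
   \frac{\dist(\bar x,\Solv(p))}{d(p,\bar p)},\\
 \Lipusc\Solv(\bar p)&=\limsup_{p\to\bar p}
   \frac{\exc(\Solv(p),\Solv(\bar p))}{d(p,\bar p)},
\end{align*}
where the empty set has excess $0$. The calmness modulus
$\clm\Solv(\bar p,\bar x)$ is obtained from the second formula by intersecting
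$\Solv(p)$ with a neighbourhood of $\bar x$ and taking the infimum over
neighbourhoods.

The next proposition explains why $\sigma(H)$ is the constant to be estimated.
Its first part is the Banach space form of \cite[Proposition 2.16]{Uder18}.

\begin{proposition}[Role of $\sigma$]\label{pro:sigma}
Let $H$ be a fan and let $\sigma=\sigma(H)$.

(i) $H$ is metrically $C$-increasing if and only if $\sigma>0$, and then
$\inc H=1+\sigma$.

(ii) Let $F$ have nonempty bounded values, with
$F(p,x+u)\subseteq F(p,x)+H(u)$ for all $p,x,u$. Then
$|\nabla\varphi_F(p,\cdot)|(x)\ge\sigma$ whenever $\varphi_F(p,x)>0$. In
particular, $\tau(H)\ge\sigma$.

(iii) Let $P=\R$ and $F(p,x)=H(x)+|p|\B$. Then
$|\nabla\varphi_F(p,\cdot)|(\nullv)=\sigma$ for $p\ne0$. If $\sigma=0$, then
$\Solv(p)=\varnothing$ for $p\ne0$. Otherwise
$$
  \Liplsc\Solv(0,\nullv)=\Lipusc\Solv(1)=1/\sigma.
$$
\end{proposition}

\begin{proof}
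(i) If $u\in\B$ and $s=\dep H(u)>0$, then $H(x+ru)+sr\B\subseteq H(x)+C$ by Fact
2. Taking $r$-enlargements gives the required inclusion with $\alpha=1+s$.
Conversely, the definition with $x=\nullv$ and $r=1$ gives $u\in\B$ with
$\exc(H(u)+\alpha\B,C)\le1$, so that $\dep H(u)\ge\alpha-1$.

(ii) By Facts 1 and 2,
$\varphi_F(p,x+ru)\le[\varphi_F(p,x)-r\dep H(u)]_+$ for $u\in\B$ and $r>0$. Let
$r\to0^+$ and take the supremum over $u$.

(iii) Here $\varphi_F(p,x)=[\,|p|-\dep H(x)]_+$. This gives the slope at
$\nullv$ and settles the case $\sigma=0$. If $\sigma>0$, homogeneity yields
$\dist(\nullv,\Solv(p))=|p|/\sigma$, whence the first modulus. For $0<p<1$, the
inclusion $\Solv(p)+\Solv(1-p)\subseteq\Solv(1)$ gives
$\exc(\Solv(p),\Solv(1))\le(1-p)/\sigma$. Equality holds because
$\dist(\nullv,\Solv(1))\le\dist(\nullv,\Solv(p))+\exc(\Solv(p),\Solv(1))$. For
$p>1$ one has $\Solv(p)\subseteq\Solv(1)$.
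\end{proof}

By (ii), a lower bound for $\sigma(H)$ is a lower bound for all three slope
constants in \cite[Section 3]{Uder20}. This applies, for instance, to a
bounded-valued mapping $F(p,x)=\{f(p,x,\omega):\omega\in\Omega\}$, where $f$ is
$C^1$ in $x$ with derivatives in a compact convex set $\G$. By (iii), every
metrically $C$-increasing fan gives equality in
\cite[Theorems 3.1 and 3.5]{Uder20}, so the constants in those two theorems
cannot be lowered. The situation is different for \eqref{eq:claim}.

\begin{example}[Failure of \eqref{eq:claim}]
Let $C=\R^2_+$ and $\epsilon\in(0,1)$. Let $\G\subset\Lin(\R^3,\R^2)$ be the
segment formed by the matrices
$$
  \Lambda_t=\begin{pmatrix} t&\epsilon t&1-t\\ t-1&\epsilon(1-t)&t\end{pmatrix},
  \qquad t\in[0,1].
$$
The first and third columns form a rotation multiplied by $\sqrt{t^2+(1-t)^2}$,
so $\bar\eta\ge1/\sqrt2$. Since $\Lambda_1x=(\epsilon x_2+x_1,x_3)$ and
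$\Lambda_0x=(x_3,\epsilon x_2-x_1)$, the solution set is
$\{x:|x_1|\le\epsilon x_2,\ x_3\ge0\}$, and \eqref{eq:int} holds. The excess is
attained at $t=0$ or $t=1$, so near $(0,-1,1)$ it equals $|x_1|-\epsilon x_2$.
Consequently $\sigma(H_\G)\le\tau(H_\G)\le\epsilon$.
\end{example}

The step that fails in \cite[Example 5.8]{Uder20} is the assertion that the
point $x+r\epsilon^{-1}u$ constructed there lies within distance $r$ of $x$.

The following lemma will show that neither imposing \eqref{eq:int} nor passing
from $\sigma$ to $\tau$ improves the worst case.

\begin{lemma}\label{lem:aug}
Let $H=H_\G$, let $e\in\inte C$ be a unit vector and let $\epsilon>0$. Equip
$\X\times\R\times\R$ with the $\ell_1$-sum or the $\ell_2$-sum norm, and put
$$
  \tilde H(x,r,t)=H(x)+\epsilon re+\epsilon t\B .
$$
Then $\tilde H$ is generated by a convex set of operators, which is compact if
$\G$ is compact and $\dim\Y<\infty$. It satisfies \eqref{eq:int}, and
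$$
  \cov\tilde H\ge\cov H,\qquad \tau(\tilde H)\le\sigma(H)+2\epsilon .
$$
Its norm is at most $\max\{\|H\|,\epsilon\}$ for the $\ell_1$-sum, and at most
$(\|H\|^2+2\epsilon^2)^{1/2}$ for the $\ell_2$-sum.
\end{lemma}

\begin{proof}
The generators are $(x,r,t)\mapsto\Lambda x+\epsilon re+\epsilon tz$, with
$\Lambda\in\G$ and $z\in\B$. The bounds on the norm and on the covering bound
are immediate. As $\dep\tilde H(\nullv,1,0)>0$, continuity gives \eqref{eq:int}.
Finally, $\varphi_{\tilde H}(\nullv,0,1)=\epsilon$, while
$$
  \varphi_{\tilde H}(x,r,t)\ge-\dep\tilde H(x,r,t)
  \ge\epsilon|t|-\epsilon|r|-\sigma(H)\|x\|.
$$
So the slope at $(\nullv,0,1)$ is at most $\sigma(H)+2\epsilon$.
\end{proof}

\section{The extremal fan and the geometry of the range space}\label{Sect:3}

A {\it slice} of a nonempty bounded convex set $D\subset\Y$ is a set
$\{y\in D:\pair{y^*}{y}\ge\alpha\}$, where $\|y^*\|=1$ and $\alpha<\sup_Dy^*$.
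For $D=\B$ it is denoted by $\slice(y^*,\alpha)$, and $\alpha$ is called its
{\it level}. The definition of the covering bound shows that every $H\in\Fan_a$
has the following property:
\begin{equation}\label{eq:slice}
  \hbox{each slice of $\B$ of level $\alpha<a$ contains $H(u)$ for some $u\in\B$.}
\end{equation}
Let $\W_a$ be the family of all finite convex combinations $\sum_i\lambda_iT_i$
of slices $T_i$ of $\B$ whose levels are less than $a$, and define
$$
  \Sigma_C(a)=\sup_{W\in\W_a}[\dep W]_+ .
$$
This quantity is nondecreasing in $a$ and does not exceed $w$.

\begin{theorem}[The best possible bound]\label{thm:extremal}
Let $C$ be a solid cone in a Banach space $\Y$ and let $a\in(0,1]$. Then:

(i) $\tau(H)\ge\sigma(H)\ge\Sigma_C(a)$ for every $H\in\Fan_a$;

(ii) some fan $H_\G\in\Fan_a$ has $\sigma(H_\G)=\Sigma_C(a)$;

(iii) for every $\epsilon>0$, some fan $H_\G\in\Fan_a$ satisfies \eqref{eq:int}
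and $\tau(H_\G)\le\Sigma_C(a)+\epsilon$.
\end{theorem}

\begin{proof}
(i) Let $W=\sum_i\lambda_iT_i\in\W_a$. By \eqref{eq:slice}, there are
$u_i\in\B$ with $H(u_i)\subseteq T_i$. Then $u=\sum_i\lambda_iu_i$ lies in $\B$
and $H(u)\subseteq W$. Thus $\sigma(H)\ge\dep W$.

(ii) Let $\Gamma$ be the set of slices of $\B$ of level less than $a$, and let
$\X=\ell_1(\Gamma)$, with unit vectors $e_T$. Put
$$
  \G=\{\Lambda\in\Lin(\X,\Y):\Lambda e_T\in T\hbox{ for every }T\in\Gamma\}.
$$
This set is convex, and any choice of one point in each $T$ defines a member of
it, of norm at most $1$. Hence $H_\G(e_T)=T$, which implies $H_\G\in\Fan_a$. The
set $\Gamma$ is invariant under $T\mapsto-T$. So, for a finitely supported
$x\ne\nullv$,
$$
  H_\G(x)=\sum_Tx_TT=\|x\|W\quad\hbox{for some }W\in\W_a .
$$
It follows that $\dep H_\G(x)\le\Sigma_C(a)\|x\|$. By continuity this holds on
all of $\X$, and (i) gives the equality.

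(iii) Apply Lemma \ref{lem:aug}, with the $\ell_1$-sum, to the fan in (ii).
\end{proof}

The first question raised by Theorem \ref{thm:extremal} is whether $\Sigma_C(a)$
is positive for some $a<1$, that is, whether good conditioning forces metric
increase at all. Two notions from \cite{GGMS87} are needed for the answer. The
space $\Y$ is {\it strongly regular} if every nonempty closed bounded convex
subset has convex combinations of slices of arbitrarily small diameter. Spaces
with the Radon--Nikod\'ym property, reflexive spaces among them, are strongly
regular. {\it Bourgain's lemma} \cite[Lemma II.1]{GGMS87} states that, in any
Banach space, every nonempty relatively weakly open subset of $\B$ contains a
member of $\W_1$.

\begin{theorem}[Existence of a threshold]\label{thm:SR}
For a Banach space $\Y\ne\{\nullv\}$, the following are equivalent:

(i) $\Y$ is strongly regular;

(ii) for every equivalent norm and every solid cone $C$, the value $\Sigma_C(a)$
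tends to the width of $C$ as $a\to1^-$;

(iii) for every equivalent norm and every pointed solid cone $C$, all fans
$H_\G\in\Fan_1$ are metrically $C$-increasing.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Fix an equivalent norm and $\epsilon>0$. Let $E$ be the
union of all members of $\W_1$ of diameter less than $\epsilon$. Convex
combinations of such members are again of this kind, so $E$ is convex.

Let $T=\slice(y^*,\alpha)$. By (i), some convex combination $\sum_i\lambda_iT_i$
of slices of $T$ has diameter less than $\epsilon$. The set
$\{y\in\B:\pair{y^*}{y}>\alpha\}$ is dense in $T$. Therefore each $T_i$ contains
a nonempty relatively weakly open subset of $\B$, and hence some $W_i\in\W_1$.
Then $\sum_i\lambda_iW_i\subseteq E\cap T$. So $E$ meets every slice of $\B$,
and by the Hahn--Banach theorem it is dense in $\B$.

Given $e\in\B$, there is consequently $W\in\W_1$ with
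$W\subseteq e+2\epsilon\B$. This $W$ belongs to $\W_a$ for all $a$ close to $1$,
and for those $a$ one has $\Sigma_C(a)\ge\dep e-2\epsilon$.

(ii)$\Rightarrow$(iii). This follows from Theorem \ref{thm:extremal}(i) and
Proposition \ref{pro:sigma}(i).

(iii)$\Rightarrow$(i). Suppose that a closed bounded convex set $D$ witnesses
the failure of strong regularity. Following a standard device (compare
\cite[Section 2]{BeLoRu16}), take the closure of $\B+D-D$ as the new unit ball,
and use the new norm from now on. Support functions add under Minkowski sums, so
every slice of the new ball contains a translate of a slice of $D$. Hence there
is $\gamma>0$ such that all members of $\W_1$ have diameter greater than
$3\gamma$.

Choose a unit vector $e$ and a unit functional $f$ with $\pair fe=1$, and
consider the pointed solid cone
$$
  C=\{y\in\Y:\|y-\pair fy e\|\le\gamma\pair fy\}.
$$
Assume that some $\sum_i\lambda_iT_i\in\W_1$ is contained in $C$. By Bourgain's
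lemma, each $T_i$ contains a set $W_i\in\W_1$ on which $f$ oscillates by at most
$\gamma$. The set $W=\sum_i\lambda_iW_i\in\W_1$ lies in $C\cap\B$, and $f$
oscillates by at most $\gamma$ on it. For $y,z\in W$ one gets
$$
  \|y-z\|\le\gamma\pair fy+|\pair f{y-z}|+\gamma\pair fz\le3\gamma,
$$
a contradiction. Thus $\Sigma_C(1)=0$, and the fan of Theorem
\ref{thm:extremal}(ii) violates (iii).
\end{proof}

\begin{example}\label{ex:C01}
No renorming is needed for the space of continuous functions on $[0,1]$ with its
nonnegative cone, whose width is $1$. Given finitely many slices, choose a point
$t_0$ which is not an atom of any of the measures defining them. By modifying an
almost norming function near $t_0$, one finds in each slice a function equal to
$-1$ at $t_0$. So no member of $\W_1$ lies in $C$, and $\Sigma_C(1)=0$. Hence
there is a convex family of operators, each having norm and covering bound equal
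to $1$, whose fan is not metrically $C$-increasing.
\end{example}

\section{Exact constants in Hilbert spaces}\label{Sect:4}

In this section $\Y$ is a Hilbert space of dimension at least two, identified
with its dual. Write
$$
  w=\sin\theta,\quad \theta\in(0,\pi/2],\qquad\quad
  a=\cos\beta,\quad \beta\in[0,\pi/2).
$$
For $c\ge0$, let $H_{a,c}:\Y\rightrightarrows\Y$ be the fan generated by
$$
  \{aI+K: K^*=-K,\ \|K\|\le c\}.
$$
One fan of this form turns out to be extremal for all cones at once.

\begin{theorem}[Rate of increase]\label{thm:hilbert}
For every solid cone $C\subset\Y$ of width $\sin\theta$,
$$
  \Sigma_C(a)=\sigma(H_{a,\sin\beta})=[\sin(\theta-\beta)]_+,
$$
and $H_{a,\sin\beta}\in\Fan_a$. Moreover, let $\Y=\R^m$, $a<1$ and $\epsilon>0$.
Then there is a compact convex set $\G\subset\Lin(\R^{m+2},\R^m)$ such that, for
the Euclidean norms, $H_\G\in\Fan_a$, condition \eqref{eq:int} holds, and
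$\tau(H_\G)\le[\sin(\theta-\beta)]_++\epsilon$.
\end{theorem}

\begin{proof}
For a unit vector $v$, let $\psi(v)\in[0,\pi]$ be the supremum of the angles
between $v$ and the elements of $N$. Then $\dep v=\cos\psi(v)$, so that
$\inf_v\psi(v)=\pi/2-\theta$.

Suppose that $\beta<\theta$, and choose $v$ and $\beta'>\beta$ with
$\psi(v)+\beta'<\pi/2$. Every point of $\slice(v,\cos\beta')$ has the form
$tv+z$, with $t\ge\cos\beta'$, $z\perp v$ and $\|z\|\le\sin\beta'$. Therefore
$$
  \Sigma_C(a)\ge\dep\slice(v,\cos\beta')
  \ge\cos\beta'\cos\psi(v)-\sin\beta'\sin\psi(v).
$$
Letting $\beta'\to\beta$ and $\psi(v)\to\pi/2-\theta$, one obtains
$\Sigma_C(a)\ge[\sin(\theta-\beta)]_+$. For $\beta\ge\theta$ this inequality is
trivial.

If $K^*=-K$, then $\pair{Kv}{v}=0$. Thus $\|H_{a,c}\|\le\sqrt{a^2+c^2}$ and
$\cov H_{a,c}\ge a$, which gives $H_{a,\sin\beta}\in\Fan_a$. Let $v$ be a unit
vector and $z\perp v$. The operator $Kx=\pair vxz-\pair zxv$ is skew, has norm
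$\|z\|$ and maps $v$ to $z$. Hence
$$
  H_{a,\sin\beta}(v)=\{av+z:z\perp v,\ \|z\|\le\sin\beta\}.
$$
If $n\in N$ makes the angle $\psi$ with $v$, its minimum over this set is
$\cos(\psi+\beta)$. So $\dep H_{a,\sin\beta}(v)\le\cos(\psi(v)+\beta)$. Since
$\pi/2-\theta+\beta\le\psi(v)+\beta<3\pi/2$, this is at most
$[\sin(\theta-\beta)]_+$. Theorem \ref{thm:extremal}(i) now yields both
equalities.

By scaling, it follows that
\begin{equation}\label{eq:ac}
  \sigma(H_{a,c})=[a\sin\theta-c\cos\theta]_+\qquad\hbox{for every }c\ge0 .
\end{equation}
For the last assertion, take $c<\sin\beta$ close to $\sin\beta$, so that
$\|H_{a,c}\|<1$. Then apply Lemma \ref{lem:aug} with the $\ell_2$-sum and a
sufficiently small value of its parameter.
\end{proof}

Put $b=\max_{\Lambda\in\G}\|\Lambda\|$ in the setting of \eqref{eq:claim}. The
optimal replacement for that estimate, in terms of $\bar\eta$, $b$ and $C$, is
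then
$$
  \tau(H_\G)\ge\sigma(H_\G)\ge
  \Big[\bar\eta\,w-\sqrt{(b^2-\bar\eta^2)(1-w^2)}\Big]_+ ,
$$
and it does not need \eqref{eq:int}. For $C=\R^m_+$, whose width is $1/\sqrt m$,
the right-hand side is positive precisely when $b/\bar\eta<\sqrt{m/(m-1)}$. In a
Hilbert space only half-spaces have width $1$. So for every other solid cone in
$\R^m$, there is no positive lower bound for $\tau(H_\G)$ depending only on
$\bar\eta$ and $C$, even under \eqref{eq:int}.

By Proposition \ref{pro:sigma}(iii), Lipschitz perturbations of modulus $1$ can
produce solution moduli as large as $1/\sin(\theta-\beta)$. For translations the
exact answer is smaller by the factor $\sin\theta$.

\begin{theorem}[Moduli under translations]\label{thm:transl}
Suppose that $\beta<\theta$, and put $L=\sin\theta/\sin(\theta-\beta)$. For
$H\in\Fan_a$ and $p\in\Y$, let $\Solv(p)=\{x:H(x)-p\subseteq C\}$. Then:

(i) $\Solv$ has nonempty values, and $\exc(\Solv(p),\Solv(q))\le L\|p-q\|$ for
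all $p,q\in\Y$;

(ii) $\Liplsc\Solv(\nullv,\nullv)=L$ for $H=H_{a,\sin\beta}$;

(iii) if $a<1$, the suprema of $\clm\Solv(\nullv,\nullv)$ and of
$\Lipusc\Solv(\nullv)$, over the fans $H_\G\in\Fan_a$ defined on the Hilbert
space $\Y\times\R$, are both equal to $L$.
\end{theorem}

\begin{proof}
(i) Since $\Solv(p)+\Solv(q-p)\subseteq\Solv(q)$, it is enough to show that
$\dist(\nullv,\Solv(p))\le L\|p\|$. Fix $\beta<\beta'<\theta'<\theta$ and a unit
vector $e$ with $\dep e\ge\sin\theta'$. Put
$$
  t=\frac{\cos\theta'}{\cos(\theta'-\beta')},\qquad
  \rho=\frac{\sin\beta'}{\cos(\theta'-\beta')}.
$$
The addition formulas give
$$
  \rho^2=1-2t\cos\beta'+t^2,\qquad \sin\theta'-\rho=t\sin(\theta'-\beta')>0 .
$$
If $\|v\|=1$ and $y\in\slice(v,\cos\beta')$, the first identity shows that
$\|ty-v\|\le\rho$. This is the classical contraction estimate for strongly
monotone mappings \cite{Zara60}. By \eqref{eq:slice} and homogeneity, for every
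$z\in\Y$ there is therefore $x$ with
$$
  \|x\|\le t\|z\|\qquad\hbox{and}\qquad H(x)\subseteq z+\rho\|z\|\B .
$$
Let $R=\|p\|\sin\theta'/(\sin\theta'-\rho)$ and take $z=p+(R-\|p\|)e$. Then
$\|z\|\le R$ and $(R-\|p\|)\sin\theta'=\rho R$. It follows that
$$
  H(x)-p\subseteq(R-\|p\|)e+\rho R\B\subseteq C,\qquad
  \|x\|\le tR=\frac{\sin\theta'}{\sin(\theta'-\beta')}\|p\|.
$$
It remains to let $\beta'\to\beta$ and $\theta'\to\theta$.

(ii) For any fan $H$,
\begin{equation}\label{eq:nec}
  H(x)\subseteq p+C\quad\Longrightarrow\quad\sigma(H)\|x\|\ge\dep H(x)\ge\dep p .
\end{equation}
Hence $\Liplsc\Solv(\nullv,\nullv)\ge w/\sigma(H)$, which equals $L$ for the fan
in question. The reverse inequality comes from (i).

(iii) Take a unit vector $e\in\inte C$, a number $c\in[0,\sin\beta)$, and
$\epsilon>0$ with $a^2+c^2+\epsilon^2\le1$. Put $\sigma'=\sigma(H_{a,c})$. The
fan $H(x,s)=H_{a,c}(x)-\epsilon se$ belongs to $\Fan_a$, and
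$(\nullv,r)\in\Solv(-\epsilon re)$ for every $r>0$. Each
$(x,s)\in\Solv(\nullv)$ satisfies $\sigma'\|x\|\ge\epsilon s\dep e$. Indeed,
this is \eqref{eq:nec} if $s\ge0$, and it is trivial if $s<0$. Therefore
$$
  \epsilon r\dep e\le\sigma'\|x\|+\epsilon|s-r|
  \le(\sigma'+\epsilon)\|(x,s)-(\nullv,r)\|.
$$
Letting $r\to0^+$ and using (i), one finds
$$
  \frac{\dep e}{\sigma'+\epsilon}\le\clm\Solv(\nullv,\nullv)
  \le\Lipusc\Solv(\nullv)\le L .
$$
By \eqref{eq:ac}, the left-hand side tends to $L$ as $\dep e\to w$,
$c\to\sin\beta$ and $\epsilon\to0$.
\end{proof}

\section{Fans with finite-dimensional values}\label{Sect:5}

Let $\Y$ be again an arbitrary Banach space. Example \ref{ex:C01} rules out any
positive bound in terms of $a$ and $w$ alone. This section shows that one more
parameter is enough, namely the dimension of the values of the fan. Two lemmas
are needed. The first is a minimax argument. Let $\hat N$ denote the weak$^*$
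closure of $N$, which is weak$^*$ compact.

\begin{lemma}\label{lem:minimax}
Let $H$ be a fan with relatively compact values. Then there is a Radon
probability measure $\nu$ on $\hat N$ such that
$$
  \int\inf_{y\in H(u)}\pair ny\,d\nu(n)\le\sigma(H),\qquad\forall u\in\B .
$$
\end{lemma}

\begin{proof}
Put $h_u(n)=\inf_{y\in H(u)}\pair ny$. Bounded weak$^*$ convergent nets converge
uniformly on compact sets, so $h_u$ is continuous on $\hat N$. Its minimum is
$\dep H(u)$, which is at most $\sigma(H)$ for $u\in\B$. The map $u\mapsto h_u$
is concave. Thus the continuous functions on $\hat N$ that lie below some $h_u$,
with $u\in\B$, form a convex set. It is disjoint from the open convex set
$O=\{f:\min f>\sigma(H)\}$. By separation there is a nonzero Radon measure $\nu$
with $\int h_u\,d\nu\le\int f\,d\nu$ for all $u\in\B$ and $f\in O$. Since $O$ is
stable under addition of nonnegative functions, $\nu$ is positive. Normalize it
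and take the infimum over $f\in O$.
\end{proof}

The second lemma is a reformulation of John's theorem.

\begin{lemma}\label{lem:john}
Let $K\subset\Y$ be a nonempty compact convex set of dimension at most $d$. Then
there is a finitely supported probability measure $\pi$ on $K$, with barycenter
$c$, such that
$$
  \pair n{y-c}^2\le d\int\pair n{z-c}^2\,d\pi(z),
  \qquad\forall y\in K,\ \forall n\in\Y^* .
$$
\end{lemma}

\begin{proof}
One may assume that $k=\dim K\ge1$. Choose coordinates on the affine hull of $K$
in which the ellipsoid of least volume containing $K$ is the Euclidean unit
ball. By John's theorem \cite{John48}, some finitely supported probability
measure on $K$ has mean zero and covariance matrix $I/k$. For a linear function
with gradient $g$, the left-hand side is then at most $|g|^2$ and the integral
equals $|g|^2/k$.
\end{proof}

Maximizing a convex function is a familiar way of finding small slices. In the
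next proof the function is built from $\nu$, so that the slice is small, on
average, in the directions that matter for $C$.

\begin{theorem}[Cube-root estimate]\label{thm:cube}
Let $C$ be a solid cone of width $w$ in a Banach space $\Y$, let $d\ge1$ be an
integer and let $\delta\in[0,1)$. Suppose that:

(i) $H\in\Fan_{1-\delta}$;

(ii) every value of $H$ has dimension at most $d$.

\noindent Then
\begin{equation}\label{eq:cube}
  \sigma(H)\ge w-3(wd\delta)^{1/3}.
\end{equation}
If $w=1$, one also has $\sigma(H)\ge1-(d+1)\delta$.
\end{theorem}

\begin{proof}
Both bounds are continuous in $\delta$, so $\delta$ may be increased slightly.
By \eqref{eq:slice}, one can thus assume that $\delta>0$ and that every slice of
level $a=1-\delta$ contains a set $K=\overline{H(u)}$ with $u\in\B$. Take $\nu$
from Lemma \ref{lem:minimax}, and define a functional $\bar n$ and a quadratic
form $Q$ by
$$
  \pair{\bar n}y=\int\pair ny\,d\nu(n),\qquad Q(y)=\int\pair ny^2\,d\nu(n).
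$$
Then $0\le Q(y)\le\|y\|^2$. Since $\pair{\bar n}e\ge\dep e$ for all $e$, one has
$w\le\|\bar n\|\le1$. For a set $K$ as above, let $\pi$ and $c$ be given by
Lemma \ref{lem:john}. The two lemmas and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:var}
  \sigma(H)\ge\int\min_{y\in K}\pair ny\,d\nu(n)\ge\pair{\bar n}c-\sqrt{dV},
  \qquad V=\int Q(z-c)\,d\pi(z).
\end{equation}
It remains to choose the slice containing $K$.

Put $t=(d\delta/w^2)^{1/3}$, so that \eqref{eq:cube} reads
$\sigma(H)\ge w(1-3t)$. One can assume that $t\le1/3$. Consider the smooth
convex function
$$
  \Psi(y)=\frac{\pair{\bar n}y}{\|\bar n\|}+tQ(y),
$$
and let $M=\sup_{a\B}\Psi$. Clearly $M\ge a$. For $y\in\B$,
\begin{equation}\label{eq:Psi}
  \Psi(y)\le\Psi(ay)+\delta+t(1-a^2)\le M+(1+2t)\delta .
\end{equation}
Fix $\epsilon\in(0,a)$ and $y_0\in a\B$ with $\Psi(y_0)>M-\epsilon$. As
$\Psi(y_0)>0=\Psi(\nullv)$, the derivative $y^*$ of $\Psi$ at $y_0$ is not zero.
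Choose $K$ inside $\slice(y^*/\|y^*\|,a)$. Then
$\pair{y^*}c\ge a\|y^*\|\ge\pair{y^*}{y_0}$, and convexity gives
\begin{equation}\label{eq:center}
  \Psi(c)\ge\Psi(y_0)>M-\epsilon .
\end{equation}
Since $Q(c)\le1$, this implies $\pair{\bar n}c\ge\|\bar n\|(a-t-\epsilon)$. On
the other hand, $\int\Psi\,d\pi=\Psi(c)+tV$. Comparing \eqref{eq:Psi} with
\eqref{eq:center}, one obtains
$$
  tV\le(1+2t)\delta+\epsilon .
$$
Insert both estimates in \eqref{eq:var} and let $\epsilon\to0$. Note that
$d\delta=w^2t^3$, so that $\delta\le t^3$ and $a-t>0$. The result is
$$
  \sigma(H)\ge w(1-t^3-t)-wt\sqrt{1+2t}\ge w(1-3t),
$$
because $t^2+1+\sqrt{1+2t}<3$ for $t\le1/3$.

Now let $w=1$. Then $\|\bar n\|=1$, and one can choose
$K\subseteq\slice(\bar n,a)$. For $n\in\hat N$, the affine function
$f=1-\pair n\cdot$ is nonnegative on $K$. Let $m$ be its maximum on $K$ and let
$\mu=f(c)$. Since $f^2\le mf$ on $K$, Lemma \ref{lem:john} gives
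$$
  (m-\mu)^2\le d\Big(\int f^2d\pi-\mu^2\Big)\le d\mu(m-\mu).
$$
Thus $m\le(d+1)\mu$. Integration with respect to $\nu$ yields
$1-\sigma(H)\le(d+1)(1-\pair{\bar n}c)\le(d+1)\delta$.
\end{proof}

The fan of Theorem \ref{thm:extremal}(ii) has an infinite-dimensional domain.
The next lemma provides a substitute with finitely many variables and finitely
many generators.

\begin{lemma}\label{lem:realize}
Let $\dim\Y<\infty$, $a\in(0,1)$, $s\ge0$ and $n_1,\dots,n_k\in N$. Suppose that
\begin{equation}\label{eq:avg}
  \frac1k\sum_{j=1}^k\ \min_{y\in\slice(y^*,a)}\pair{n_j}y\le s
  \qquad\hbox{whenever }\|y^*\|=1 .
\end{equation}
Then there is $H\in\Fan_a$, generated by the convex hull of $k$ operators on a
finite-dimensional normed space, with $\sigma(H)\le s$. For every
$\epsilon\in(0,1)$, there is also a fan $\tilde H$ of this kind which satisfies
\eqref{eq:int} and $\tau(\tilde H)\le s+\epsilon$.
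\end{lemma}

\begin{proof}
For $u=(u_1,\dots,u_k)\in\Y^k$, put $\xi(u)=\frac1k\sum_j\pair{n_j}{u_j}$. Let
$\X$ be the linear span of
$$
  U=\{u\in\B^k:|\xi(u)|\le s\},
$$
normed so that $U$ is its unit ball. Let $H(u)$ be the convex hull of
$u_1,\dots,u_k$. This fan is generated by the convex hull of the coordinate
projections, and $\|H\|\le1$. Since $\dep H(u)\le\xi(u)$, one has
$\sigma(H)\le s$.

Let $T=\slice(y^*,a)$. By \eqref{eq:avg} for $y^*$, the functional $\xi$ takes a
value not greater than $s$ on $T^k$. By \eqref{eq:avg} for $-y^*$, it takes a
value not less than $-s$ there. As $\xi(T^k)$ is an interval, there is
$u\in T^k\cap U$, and then $H(u)\subseteq T$. Thus $\cov H\ge a$.

For the second assertion, choose a unit vector $e\in\inte C$ and $z_j\in\B$ with
$\pair{n_j}{z_j}=1$. On $\X\times\R\times\R$ with the $\ell_1$-sum norm, use the
operators $(u,r,t)\mapsto u_j+\epsilon re-\epsilon tz_j$. The resulting fan
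$\tilde H$ is in $\Fan_a$, and it satisfies \eqref{eq:int} because
$\dep\tilde H(\nullv,1,0)>0$. Averaging over $j$ gives
$$
  \varphi_{\tilde H}(u,r,t)\ge\epsilon t-\epsilon|r|-s\|u\|,
$$
with equality at $(\nullv,0,1)$. The slope at that point is therefore at most
$s+\epsilon$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:sharp}
Let $d\ge1$ be an integer, $\delta\in(0,1)$ and $w\in(0,1]$. Suppose that either

(i) $s=[1-(d+1)\delta]_+$, or

(ii) $d\ge2$, $w<1$ and $s=\big[w-\frac{1-w}8(wd\delta)^{1/3}\big]_+$.

\noindent Then there are a normed space $\Y$ of dimension at most $d+1$, a
pointed solid cone $C\subset\Y$ of width $w$, and a fan $H\in\Fan_{1-\delta}$
with $\sigma(H)\le s$. The fan is generated by the convex hull of at most $d+1$
operators on a finite-dimensional normed space, so its values have dimension at
most $d$. For every $\epsilon>0$, some fan of the same kind satisfies
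\eqref{eq:int} and has $\tau\le s+\epsilon$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:realize}, it suffices to obtain \eqref{eq:avg} with
$a=1-\delta$ and $k\le d+1$.

The following cones will be used. Let $2\le\dim\Y<\infty$, $\|e\|=1$ and $w<1$.
The cone $C_{e,w}$ generated by $e+w\B$ is pointed and solid, and its set $N$
consists of the unit functionals with $\pair ne\ge w$. Its width is at least
$w$. To see that it equals $w$, take a unit functional $f$ with $\pair fe=1$,
and a chord of the dual ball through $wf$ along which $\pair\cdot e$ is
constant. Its endpoints lie in $N$, so $\dep y\le w\pair fy\le w$ on $\B$.

\smallskip
(i) Let $k=d+1$, let $\Y=\R^k$ with the maximum norm, and let $e=(1,\dots,1)$.
Take $C=\R^k_+$ if $w=1$ and $C=C_{e,w}$ otherwise. In both cases the coordinate
functionals $n_j$ belong to $N$. Slices grow with $\delta$, so one may assume
that $k\delta\le1$.

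Let $y^*$ be a unit functional and put $\lambda_j=|y^*_j|$, so that
$\sum_j\lambda_j=1$. Start from a vector of signs at which $y^*$ equals $1$. Its
$j$-th coordinate can be lowered by $\delta/\lambda_j$, or until it reaches
$-1$, without leaving $\slice(y^*,a)$; here $\delta/0=+\infty$. Hence
$$
  \min_{y\in\slice(y^*,a)}\pair{n_j}y\le1-\min\{2,\delta/\lambda_j\}
  \le1-k\delta(2-k\lambda_j).
$$
The last step uses $k\delta\le1$ and $k\lambda_j(2-k\lambda_j)\le1$. The average
of the right-hand side over $j$ is $1-k\delta$.

\smallskip
(ii) If $(d+1)\delta\ge1$, case (i) already gives the bound $0$. So assume that
$(d+1)\delta<1$, and put
$$
  q=\lfloor(d+1)/3\rfloor\ge d/4,\qquad \eta=q\delta/2\in(0,1),\qquad
  \kappa=\min\{1,(\eta/w^2)^{1/3}\}.
$$
Let $\Y_0=\R\times\R^2$ have as unit ball the cylinder with parabolic ends
$$
  \B_0=\{(t,z):|z|\le1,\ |t|+\kappa|z|^2\le1\},
$$
where $|z|$ is the Euclidean norm. Let $\omega_1,\omega_2,\omega_3\in\R^2$ be
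unit vectors with zero sum, and put
$\ell_j(t,z)=wt-\gamma\pair{\omega_j}z$. By rotational symmetry these three
functionals have the same norm. It is at most $1$ for $\gamma=1-w$ and tends to
infinity with $\gamma$. Fix $\gamma\ge1-w$ for which it equals $1$.

\smallskip
{\it Claim.} For every $\xi\in\Y_0^*$ there are $y^+,y^-\in\B_0$ with
$\pair\xi{y^\pm}=(1-\eta)\|\xi\|$ and
\begin{equation}\label{eq:block}
  \frac13\sum_{j=1}^3\min\{\ell_j(y^+),\ell_j(y^-)\}
  \le w-\frac{1-w}2(w\eta)^{1/3}.
\end{equation}

To prove it, choose an orthonormal basis $o,o'$ of $\R^2$ such that the
$\R^2$-component of $\xi$ is a nonnegative multiple of $o$. Then $\xi$ attains
its norm at a point $(t,ro)\in\B_0$ with $r\in[0,1]$. Define $h>0$ and $y^\pm$
by
$$
  h^2=\min\{\eta/\kappa,\ 1-(1-\eta)r^2\},\qquad
  y^\pm=(1-\eta)(t,ro)\pm(0,ho').
$$
Clearly $\pair\xi{y^\pm}=(1-\eta)\|\xi\|$. Writing $y^\pm=(t',z^\pm)$, one has
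$$
  |z^\pm|^2\le(1-\eta)r^2+h^2\le1,\qquad
  |t'|+\kappa|z^\pm|^2\le(1-\eta)(|t|+\kappa r^2)+\kappa h^2\le1 ,
$$
so $y^\pm\in\B_0$. Since $\sum_j\omega_j=\nullv$ and
$\sum_j|\pair{\omega_j}{o'}|\ge\sum_j\pair{\omega_j}{o'}^2=3/2$, the left-hand
side of \eqref{eq:block} is at most $wt'-\gamma h/2$. As $t'\le1-\kappa r^2$,
this is at most $w-\Delta$, where
$$
  \Delta=w\kappa r^2+\frac{1-w}2\,h .
$$
If $h^2=\eta/\kappa$, the inequality $\kappa\le(\eta/w^2)^{1/3}$ gives
$h\ge(w\eta)^{1/3}$, and \eqref{eq:block} follows. Otherwise
$\eta\le h^2<\eta/\kappa$. Then $\kappa<1$, so that $w\kappa=(w\eta)^{1/3}$, and
also $h\ge h^2\ge1-r^2$. Therefore
$$
  \Delta\ge\min\Big\{w\kappa,\frac{1-w}2\Big\}\ge\frac{1-w}2\,w\kappa
  =\frac{1-w}2(w\eta)^{1/3}.
$$
This proves the claim.

\smallskip
Let $\Y=\Y_0^q$ with the maximum norm, let $e$ have all its blocks equal to
$(1,\nullv)$, and let $C=C_{e,w}$. The $k=3q\le d+1$ functionals
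$\pair{n_{ij}}y=\ell_j(y_i)$ belong to $N$. Let $y^*=(\xi_1,\dots,\xi_q)$ be a
unit functional, so that $\sum_i\|\xi_i\|=1$, and choose $y\in\B$ with
$\pair{\xi_i}{y_i}=\|\xi_i\|$ for all $i$.

At least half of the indices $i$ satisfy $\|\xi_i\|\le2/q$. For such an index,
replace the single block $y_i$ by either of the points that the claim provides
for $\xi_i$. This lowers $\pair{y^*}y$ by $\eta\|\xi_i\|\le\delta$, so both new
points lie in $\slice(y^*,a)$. Hence the minima of $n_{i1},n_{i2},n_{i3}$ over
the slice have an average bounded as in \eqref{eq:block}. For each remaining
index this average is at most $\frac13\sum_j\ell_j(y_i)\le w$. Altogether, since
$\eta\ge d\delta/8$, the left-hand side of \eqref{eq:avg} is at most
$$
  w-\frac{1-w}4(w\eta)^{1/3}\le w-\frac{1-w}8(wd\delta)^{1/3}\le s,
$$
as required.
\end{proof}

The two theorems can be summarized as follows. Let $\sigma_*(d,w,\delta)$ be the
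infimum of $\sigma(H)$ over all Banach spaces $\Y$, all solid cones of width
$w$, and all $H\in\Fan_{1-\delta}$ whose values have dimension at most $d$. Let
$\delta_*(d,w)$ be the supremum of those $\delta\in(0,1)$ for which all these
fans are metrically $C$-increasing.

\begin{corollary}\label{cor:sum}
Let $\delta\in(0,1)$. If $d\ge2$ and $w\in(0,1/2]$, then
$$
  \big[w-3(wd\delta)^{1/3}\big]_+\le\sigma_*(d,w,\delta)
  \le\big[w-\tfrac1{16}(wd\delta)^{1/3}\big]_+ .
$$
If $d\ge2$ and $w\in(0,1]$, then
$$
  \frac{w^2}{3^3d}\le\delta_*(d,w)\le\frac{16^3w^2}d .
$$
For every $d\ge1$ one has $\sigma_*(d,1,\delta)=[1-(d+1)\delta]_+$ and
$\delta_*(d,w)\le\delta_*(d,1)=1/(d+1)$.
\end{corollary}

\begin{proof}
The lower bounds come from Theorem \ref{thm:cube} and the upper bounds from
Theorem \ref{thm:sharp}. For the upper bound on $\delta_*$ when $w>1/2$, use
case (i) of the latter theorem and $1/(d+1)\le4w^2/d$.
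\end{proof}

Thus, for fixed $d\ge2$ and $w<1$, the worst loss $w-\sigma(H)$ is of order
$\delta^{1/3}$ as $\delta\to0$. In Hilbert spaces it is of order $\delta^{1/2}$,
by Theorem \ref{thm:hilbert}. The norm that produces the exponent $1/3$ depends
on $\delta$. The linear law for $w=1$ covers finite and semi-infinite systems of
uncertain linear inequalities whose residuals are measured in the supremum norm.

\section{Conclusions}\label{Sect:6}

The estimates of the Lipschitz lower and upper semicontinuity moduli by slopes
in \cite{Uder20} are attained, whereas the estimate of the slopes by the
covering bound must be replaced. Its best replacement depends on the condition
number of the fan, on the cone, and on the geometry of the range space. It has a
closed form in Hilbert spaces. In general it obeys a cube-root bound in the
dimension of the values, and for a suitable equivalent norm and cone it vanishes
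identically whenever the range space is not strongly regular.

Two quantitative points are left open. The absolute constants in Corollary
\ref{cor:sum} have not been optimized. Moreover, the losses in \eqref{eq:cube}
and in Theorem \ref{thm:sharp}(ii) differ by a factor of order $1-w$, so the
passage from the cube-root law to the linear law as $w\to1$ is not described
uniformly.

\end{document}
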